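# Kernel Optimal Transport in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel costs were introduced in neural optimal transport to replace the weak quadratic cost, whose saddle point problem has fake solutions. We determine what they compute in high dimensions. For tensor powers, and for concentrated marginals with a log-concave target, the kernel problem reduces to a convex problem over mixtures of conditional means. For the distance kernel and a source with a density, this problem has a phase transition at a critical value $\gamma_c$ of the diversity parameter $\gamma$. Below it, the kernel plan is asymptotically optimal for a weak quadratic cost, with a parameter in the range where fake solutions occur. Above it, the solution splits into several states. For isotropic Gaussians, a fraction $1-\gamma_c/\gamma$ of the outputs then becomes uncorrelated with the input. One always has $\gamma_c\ge1/\sqrt2$, and this constant is sharp. For Gaussians we also show that fake solutions return, up to an error exponentially small in the dimension.

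## 1 Introduction

Neural Optimal Transport (NOT) learns one-to-many maps by solving a saddle point problem for a weak optimal transport (OT) cost (Korotin et al., 2023b). With the weak quadratic cost, some saddle points miss the target distribution. Korotin et al. (2023a) proved that characteristic kernel costs have no such *fake solutions*. They applied the distance kernel to images with about $5\cdot10^4$ coordinates, and noted that ground truth plans for these costs are unknown.

We ask: **in high dimensions, is the kernel cost still different from the weak quadratic cost?** One might expect distances to concentrate, so that only second moments matter. However, the distances are taken under a plan which the optimizer chooses, and it may choose one under which they do not concentrate. We determine when this happens.

**Contributions.** We prove a variational formula for the high-dimensional limit of kernel OT. It identifies the cost, the conditional mean and the joint law of the distances (§3.1). For the distance kernel, we locate the phase transition and solve the limit problem below it. For a class that includes isotropic Gaussians, we solve it above the transition too (§3.2). Finally, we show that the absence of fake solutions is exponentially unstable (§3.3).

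**Notations.** We write $|x|$ and $x\cdot y$ for the Euclidean norm and inner product, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for those of $L^2$ spaces and tensor powers. The push-forward is $\sharp$, the convex order is $\preceq$, and $W_1,W_2$ are the usual Wasserstein distances. A plan $\pi\in\Pi(\mathbb P,\mathbb Q)$ has conditional laws $\pi_x$ and conditional mean $b_\pi(x)=\int y\,d\pi_x(y)$. Given $\pi$, we let $X\sim\mathbb P$ and draw $Y,Y'$ independently from $\pi_X$. A law has *Poincaré constant at most* $\varepsilon^2$ if $\operatorname{Var}f\le\varepsilon^2\,\mathbb E|\nabla f|^2$ for all locally Lipschitz $f$.

## 2 Background on Weak Optimal Transport

Let $\mathbb P,\mathbb Q$ be laws on $\mathbb R^D$ with finite second moments. By a common shift and scaling we normalize
$$\mathbb EY=0,\qquad \mathbb E|Y|^2=1,\qquad\text{and put}\quad a=1+\mathbb E|X|^2 .$$

**Kernel costs.** We consider kernels whose squared feature distance is $h(|x-y|)$, where $h$ is $1$-Lipschitz and
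$$h(r)=\int_{(0,\infty)}\big(1-e^{-\theta r^2}\big)\,d\zeta(\theta)$$
for a nonzero positive measure $\zeta$. Up to constant factors, this covers the three characteristic kernels tested by Korotin et al. (2023a): Gaussian, Laplacian, and the *distance kernel* $h(r)=r$. For $\gamma>0$, twice the $\gamma$-weak kernel cost of a plan is
$$J(\pi)=\mathbb E\,h(|X-Y|)-\frac\gamma2\,\mathbb E\,h(|Y-Y'|).\tag{1}$$
Adding the constant $\gamma\mathbb E|Y|$ makes the underlying weak cost nonnegative. It is also $W_1$-continuous and strictly convex. Hence there is a unique optimal plan $\pi^*$ (Backhoff-Veraguas et al., 2019). We write $J^*=J(\pi^*)$.

**Conditional means.** By Strassen's theorem, the conditional means of plans form the set
$$\mathcal B=\{b\in L^2(\mathbb P;\mathbb R^D):\ b\sharp\mathbb P\preceq\mathbb Q\}.$$
It is a closed convex subset of the unit ball, and its elements have mean zero. We call them *states*. The state $0$ corresponds to the independent plan. Put
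$$d(b)=\sqrt{a-2\langle \mathrm{id},b\rangle},\qquad w(b,b')=\sqrt{2-2\langle b,b'\rangle}.$$
For every plan, $\|X-Y\|=d(b_\pi)$ and $\|Y-Y'\|=w(b_\pi,b_\pi)$.

**Weak quadratic cost.** Twice the $\lambda$-weak quadratic cost of $\pi$ is $d(b_\pi)^2-\frac\lambda2w(b_\pi,b_\pi)^2$. So $\pi$ is optimal exactly when $b_\pi$ equals
$$b_\lambda=\text{the projection of }\mathrm{id}/\lambda\text{ onto }\mathcal B.$$
This map is $1/\lambda$-Lipschitz (Gozlan & Juillet, 2020; Alibert et al., 2019). We write $d_\lambda=d(b_\lambda)$ and $w_\lambda=w(b_\lambda,b_\lambda)$.

**Fake solutions.** For a stochastic map $T$ with latent variable $Z\sim\mathbb S$, let $J(T)$ be (1) evaluated for $Y=T(X,Z)$. NOT solves $\sup_f\inf_T\mathcal L(f,T)$, where
$$\mathcal L(f,T)=\tfrac12J(T)-\mathbb Ef(T(X,Z))+\int f\,d\mathbb Q .$$
A fake solution minimizes $\mathcal L(f^*,\cdot)$ for an optimal $f^*$ but does not generate $\mathbb Q$. For the $\lambda$-weak quadratic cost, Korotin et al. (2023a, Corollary 1) exhibit fake solutions when $b_\lambda\sharp\mathbb P\ne\mathbb Q$, that is, when $w_\lambda>0$.

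## 3 What Kernel Costs Compute in High Dimensions

All proofs are in Appendix A.

### 3.1 A Variational Formula over Mixtures of States

For a probability measure $\nu$ on $\mathcal B$, define
$$F(\nu)=\int h(d(b))\,d\nu(b)-\frac\gamma2\iint h(w(b,b'))\,d\nu(b)\,d\nu(b').\tag{2}$$
Replacing all distances in (1) by their root mean squares corresponds to allowing only Dirac measures $\nu$.

**Lemma 1** (The limit problem is well posed). *The functional $F$ has a unique minimizer $\nu^*$. A measure $\nu$ equals $\nu^*$ if and only if it is concentrated on the minimizers over $\mathcal B$ of*
$$\Psi_\nu(b)=h(d(b))-\gamma\int h(w(b,b'))\,d\nu(b').$$

Write $F^*=F(\nu^*)$. We consider sequences of pairs $(\mathbb P,\mathbb Q)$ of two kinds, and omit the index.

- **(A) Tensor powers.** Fix any normalized pair $(p,q)$ with finite second moments. Let $\mathbb P,\mathbb Q$ be $p^{\otimes n},q^{\otimes n}$ scaled by $n^{-1/2}$, and let $n\to\infty$. Here $\mathcal B$, $F$ and $\nu^*$ refer to the fixed pair $(p,q)$, and states act block by block.
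- **(B) Log-concave targets.** The law $\mathbb Q$ has a log-concave density, both laws have Poincaré constant at most $\varepsilon^2\le1$, we have $a\le L$ for a fixed $L$, and $\varepsilon\to0$.

A log-concave law with covariance $\Sigma$ has Poincaré constant $O(\|\Sigma\|_{\rm HS})$ (Lee & Vempala, 2024). So (B) includes all pairs of log-concave densities with bounded $a$ whose covariances tend to zero in operator norm.

**Theorem 1** (High-dimensional limit of kernel OT). *Fix $h$ and $\gamma>0$. In both settings the following hold.*

1. *$J^*-F^*\to0$. In (B), $|J^*-F^*|\le C\varepsilon^{1/5}$, where $C$ depends only on $\gamma$ and $L$.*
2. *$\|b_{\pi^*}-\int b\,d\nu^*(b)\|\to0$.*
3. *Under $\pi^*$, for every bounded continuous $\varphi$,*
$$\mathbb E\,\varphi\big(|X-Y|,|X-Y'|,|Y-Y'|\big)-\iint\varphi\big(d(b),d(b'),w(b,b')\big)\,d\nu^*(b)\,d\nu^*(b')\to0 .$$

In these statistics, the optimal plan behaves like a two-step sampler. It draws a state $b\sim\nu^*$ independently of the input $x$. It then outputs $b(x)$ plus noise that is nearly orthogonal to the input and to other outputs.

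Concentration of the marginals alone does not imply the formula.

**Proposition 1** (Log-concavity cannot be dropped from (B)). *Let $h(r)=r$ and $0<\gamma\le1/20$. There are pairs with $a=3/2$ and Poincaré constants tending to zero for which $J^*-F^*\ge\gamma/15$.*

### 3.2 The Distance Kernel Has a Phase Transition

From now on $h(r)=r$ and $\mathbb P\neq\mathbb Q$.

**Theorem 2** (Exact threshold). *The equation $d_\lambda^2=\lambda w_\lambda^2$ has a unique solution $\lambda_c>0$, and $\gamma_c=\sqrt{\lambda_c}$ satisfies*
$$1/\sqrt2\le\gamma_c\le\sqrt{a/2}.$$

1. *If $\gamma\le\gamma_c$, then $\nu^*=\delta_{b_\lambda}$, where $\lambda$ is the unique solution in $(0,\lambda_c]$ of*
$$\lambda\,w_\lambda=\gamma\,d_\lambda.\tag{3}$$
2. *If $\gamma>\gamma_c$ and $\mathbb P$ has a density, then $\nu^*$ is not a Dirac measure, and $d$ is not $\nu^*$-almost surely constant.*
3. *Suppose that $b^\circ(x)=\frac2a(x-\mathbb EX)$ is a state. Then $\gamma_c=\sqrt{a/2}$, and for all $\gamma\ge\gamma_c$,*
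$$\nu^*=\frac{\gamma_c}{\gamma}\,\delta_{b^\circ}+\Big(1-\frac{\gamma_c}{\gamma}\Big)\delta_0.\tag{4}$$

**Corollary 1** (Kernel plans are asymptotically weak quadratic plans). *In setting (A) or (B), suppose that $\gamma\le\gamma_c$ along the sequence, which is automatic for $\gamma\le1/\sqrt2$. Let $\lambda$ solve (3). Then $\|b_{\pi^*}-b_\lambda\|\to0$, and $\pi^*$ is optimal for the $\lambda$-weak quadratic cost up to $o(1)$. In setting (A), if $p$ has a density, then $|X-Y|$ converges to a constant in probability if and only if $\gamma\le\gamma_c$.*

Equation (3) forces $w_\lambda>0$. Thus, however small $\gamma$ is, the effective parameter $\lambda$ satisfies the condition for fake solutions recalled in §2.

Below the threshold, the error in Theorem 1 can be improved considerably.

**Proposition 2** (Fast rate below the threshold). *Let $\gamma<\gamma_c$, let $\lambda$ solve (3), and put $\kappa=d_\lambda-\gamma w_\lambda>0$. Suppose that $\mathbb P$ has Poincaré constant at most $\varepsilon^2$, and that $\mathbb Q$ has a density $e^{-V}$ with $V-|\cdot|^2/(2\varepsilon^2)$ convex. If $(4+\gamma)\varepsilon<\kappa$, then*
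$$-\frac{(4+\gamma)^2}{\kappa}\,\varepsilon^2\ \le\ J^*-\Big(d_\lambda-\frac\gamma2w_\lambda\Big)\ \le\ \frac{\gamma(7+4/\lambda)^2}{4w_\lambda^3}\,\varepsilon^2 .$$

**Gaussian example.** Let $\mathbb P=\mathcal N(0,\sigma^2I/D)$ and $\mathbb Q=\mathcal N(0,I/D)$ with $0<\sigma\ne1$. This is setting (A) with scalar blocks. The map $b^\circ$ has a Gaussian law with standard deviation $r_c=2\sigma/(1+\sigma^2)<1$, so it is a state. Therefore
$$\gamma_c=\sqrt{(1+\sigma^2)/2}.$$
Letting $\sigma\to0$ shows that the constant $1/\sqrt2$ is sharp.

**One state.** Let $\gamma\le\gamma_c$. We have $b_\lambda(x)=x/\max(\lambda,\sigma)$, and $w_\lambda>0$ means $\lambda>\sigma$. The cosine of the angle between $X$ and $Y$ converges to $r=\sigma/\lambda$. By (3), $r$ is the unique root in $[r_c,1)$ of
$$2\sigma^2(1-r^2)=\gamma^2r^2(1+\sigma^2-2\sigma r).\tag{5}$$
For $\gamma<\gamma_c$, Proposition 2 gives the cost up to $O(1/D)$.

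**Two states.** Let $\gamma>\gamma_c$. The cosine converges in law to $r_c$ with probability $\gamma_c/\gamma$, and to $0$ otherwise. Increasing $\gamma$ no longer changes the correlation of the correlated outputs. It only replaces more of them by outputs that are as far from the input as an independent sample.

### 3.3 Fake Solutions Return

**Theorem 3** (Exponentially accurate fake solutions). *In the Gaussian example, fix any $\gamma>0$. There is $c>0$ such that, for all large $D$ and every $\mathbb Q$-integrable $f$, some stochastic map $T$ satisfies*
$$\mathcal L(f,T)\le\tfrac12J^*+e^{-cD}\qquad\text{and}\qquad W_1\big(T\sharp(\mathbb P\times\mathbb S),\mathbb Q\big)\ge c .$$

An optimal potential has $\inf_T\mathcal L(f^*,T)=\frac12J^*$. So a map can solve the inner problem of NOT to exponential accuracy, at an exact potential, and still miss the target by a fixed fraction of its radius.

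## 4 Related Work

**Kernel costs.** Korotin et al. (2023a) prove uniqueness of the plan, absence of fake solutions, and monotonicity of the conditional variance in $\gamma$. Asadulaev et al. (2024) bound the error of the plan, in a conditional energy distance, by duality gaps. Theorem 3 shows that no dimension-free analog holds in $W_1$. Beiglböck et al. (2025) establish dual attainment for general weak costs, and Chu et al. (2026) study fake solutions for strong costs. We know of no earlier high-dimensional limit or phase transition for kernel OT.

**Kernels in high dimensions.** For concentrated data, radial kernels are known to reduce to low-order statistics, both in random matrix theory (El Karoui, 2010) and in two-sample testing (Zhu & Shao, 2021). There the laws are given, and concentration follows from the model. Here the conditional laws are optimized. Theorem 2 and Proposition 1 give two different ways in which the reduction can then fail.

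**Borrowed ideas.** Describing a measure by states and their overlaps is an idea from spin glass theory (Mézard et al., 1987), although we use no result from it. The random coordinate argument for (A) is standard in information theory. The exchange argument in Lemma 3 is a form of weak cyclical monotonicity (Backhoff-Veraguas et al., 2019). Our upper bounds for log-concave targets use the martingale couplings of Hua et al. (2026).

## 5 Evaluation

Korotin et al. (2023a) use the Gaussian pair with $\sigma=\frac12$ as their toy example in dimension two. For its high-dimensional version, $\gamma_c=\sqrt{5/8}\approx0.79$. The table evaluates (4) and (5); no networks are trained.

| $\gamma$ | effective $\lambda$ | limiting cosine between input and output |
|---|---|---|
| $1/3$ | $0.515$ | $0.970$ |
| $1/2$ | $0.539$ | $0.928$ |
| $3/4$ | $0.609$ | $0.821$ |
| $1$ | two states | $0.8$ with probability $0.79$, otherwise $0$ |
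| $2$ | two states | $0.8$ with probability $0.40$, otherwise $0$ |

Every effective $\lambda$ exceeds $\frac12$, the point at which their weak quadratic example acquires fake solutions.

## 6 Discussion

**Potential impact.** Formulas (3)–(5) give asymptotic ground truth for testing kernel OT solvers. They also single out $\gamma\le1/\sqrt2$ as the largest range in which no pair covered here splits into several states.

**Limitations (theory).** We do not expect the exponent $1/5$ to be optimal. Theorem 1 describes means and distances, and does not say which weak quadratic plan the lower-order terms select. Above the threshold, we know $\nu^*$ explicitly only in case 3 of Theorem 2.

**Limitations (practice).** Image distributions need not satisfy (A) or (B). Theorem 3 concerns the objective and does not assert that training finds these maps.

## A Proofs

### A.1 Preliminaries

We use four external results.

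**(R1)** (Liu, 2020, Theorem 1.1.) If $\mu$ has a smooth positive density and Poincaré constant at most $\varepsilon^2$, then $W_2^2(f\mu,\mu)\le2\varepsilon^2s^2(\operatorname{Var}_\mu f)^{1/s}$ for every probability density $f$ and every $s\ge1$. Taking $s=\log(e/\alpha)$ gives
$$W_2(\mu',\mu)\le3\varepsilon\log(e/\alpha)\quad\text{for every probability measure }\mu'\le\mu/\alpha.$$
This consequence extends to nonsmooth $\mu$ by convolving both measures with a vanishing Gaussian.

**(R2)** (Bobkov, 2007, with Cheeger's inequality.) A log-concave vector $Y$, not necessarily centered, has Poincaré constant at most $C\operatorname{Var}(|Y|^2)^{1/2}$, with $C$ universal. In particular this bounds $\|\operatorname{Cov}Y\|_{\rm op}$.

**(R3)** (Hua et al., 2026, Proposition 3.3.) Let $\mathbb Q$ be centered with a density. Let $\mu$ be finitely supported and dominated in convex order by the law of $(1-\eta)Y$, where $Y\sim\mathbb Q$ and $\eta\in(0,1)$. Then $\mu$ and $\mathbb Q$ have a martingale coupling whose conditional laws have log-concave densities with respect to $\mathbb Q$.

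We apply (R3) to the law of $(1-\eta)\mathbb E[b\,|\,\mathcal F]$, for a state $b$ and a finite $\sigma$-field $\mathcal F$. If $\mathbb Q$ is log-concave, martingale convergence shows that every state is an $L^4$ limit of conditional means of plans with such conditional laws.

**(R4)** (Caravenna & Daneri, 2010.) Disintegrate Lebesgue measure over the fibers of the gradient of a finite convex function on $\mathbb R^D$. Then almost every conditional measure is equivalent to the $k$-dimensional Hausdorff measure on its fiber, where $k$ is the dimension of that fiber.

Put $\rho(t)=h(\sqrt t)$. This function is concave, with $0<\rho'(t)\le1/(2\sqrt t)$ and $|\rho(s)-\rho(t)|\le\sqrt{|s-t|}$. Expanding the exponential gives, for $|t|\le1$,
$$\rho(2-2t)=\rho(2)-\sum_{k\ge1}c_kt^k,\qquad c_k=\int\frac{(2\theta)^k}{k!}e^{-2\theta}d\zeta>0,\qquad\sum_kc_k=\rho(2)\le\sqrt2 .$$
For a probability measure $\nu$ on the unit ball of a Hilbert space, let $M_k(\nu)=\int v^{\otimes k}d\nu(v)$. Then
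$$\iint\rho(2-2\langle v,v'\rangle)\,d\nu\,d\nu=\rho(2)-\sum_kc_k\|M_k(\nu)\|^2.\tag{6}$$

*Proof of Lemma 1.* The set $\mathcal B$ is compact and metrizable in the weak topology, and $d$ is weakly continuous. Testing against simple tensors shows that $\nu\mapsto M_k(\nu)$ is weakly continuous. By (6), $F$ is convex and lower semicontinuous, so it has a minimizer $\nu^*$. Since $F$ is quadratic,
$$F(\nu)-F^*\ge\frac\gamma2\sum_kc_k\|M_k(\nu)-M_k(\nu^*)\|^2.\tag{7}$$
The moments determine $\nu$ by the Stone–Weierstrass theorem, which gives uniqueness. The derivative of $F$ at $\nu$ toward $\nu'$ is $\int\Psi_\nu\,d(\nu'-\nu)$, which gives the criterion. ∎

The empirical measure $\nu_N$ of $N$ independent draws from $\nu^*$ satisfies $\mathbb E\|M_k(\nu_N)\|^2\le\|M_k(\nu^*)\|^2+1/N$. So for every $N$ there are states with
$$F\Big(\frac1N\sum_{j=1}^N\delta_{b_j}\Big)\le F^*+\frac\gamma N.\tag{8}$$

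### A.2 The Variational Formula

**Lemma 2** (Lower bound for root mean square distances). *For arbitrary square integrable random vectors $X,Y_1,\dots,Y_N$,*
$$\frac1N\sum_jh(\|X-Y_j\|)-\frac{\gamma}{2N^2}\sum_{j,l}h(\|Y_j-Y_l\|)\ \ge\ F^*-W_2(\operatorname{Law}X,\mathbb P)-\frac{1+\gamma}N\sum_jW_2(\operatorname{Law}Y_j,\mathbb Q).$$

*Proof.* By gluing optimal couplings and using that $h$ is $1$-Lipschitz, we may assume $X\sim\mathbb P$ and $Y_j\sim\mathbb Q$. The $Y_j$ are then unit vectors of $L^2$, and $b_j(X)=\mathbb E[Y_j|X]$ defines states. Conditional expectation and its tensor powers are contractions, so
$$\Big\|\sum_jb_j^{\otimes k}\Big\|\le\Big\|\sum_jY_j^{\otimes k}\Big\|.$$
Also $\|X-Y_j\|=d(b_j)$. By (6), the left side of the lemma is at least $F(\frac1N\sum_j\delta_{b_j})\ge F^*$. ∎

**Lemma 3** (Lipschitz near-minimizers). *Let $\tau\in(0,1]$ and $N=\lceil1/\tau\rceil$. There are $\tau^{-5/2}$-Lipschitz states $b_1,\dots,b_N$ with $F(\frac1N\sum_j\delta_{b_j})\le F^*+(2+2\gamma)\tau$.*

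*Proof.* Let $\rho_\tau(t)=\rho(t+\tau^2)$, so that $0\le\rho_\tau-\rho\le\tau$. Minimize over $\mathcal B^N$ the function
$$\Phi=\frac1N\sum_j\Big[\rho_\tau\big(d(b_j)^2\big)+\tau\|b_j\|^2\Big]-\frac\gamma{2N^2}\sum_{j,l}\rho_\tau\big(w(b_j,b_l)^2\big).$$
The function $\rho_\tau$ also has an expansion of the form (6) with positive coefficients. So $\Phi$ is weakly lower semicontinuous and has a minimizer. We have $-\gamma\tau/2\le\Phi-F(\frac1N\sum_j\delta_{b_j})\le2\tau$, and (8) gives the stated bound on $F$.

The gradient of $\Phi$ in $b_j$ is $\frac2Ng_j$, where
$$g_j=-\ell_j\,\mathrm{id}+\tau b_j+\sum_lA_{jl}b_l,\qquad \ell_j=\rho_\tau'\big(d(b_j)^2\big)\le\frac1{2\tau},\qquad A_{jl}=\frac\gamma N\rho_\tau'\big(w(b_j,b_l)^2\big).$$
The matrix $A$ is a positive mixture of the matrices $(e^{2\theta\langle b_j,b_l\rangle})_{j,l}$, so it is positive semidefinite.

For a symmetric measurable function $\chi(x,x')\in[0,1]$, define
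$$b_j'(x)=b_j(x)+\int\chi(x,x')\big(b_j(x')-b_j(x)\big)\,d\mathbb P(x').$$
Jensen's inequality and the symmetry of $\chi$ give $b_j'\sharp\mathbb P\preceq b_j\sharp\mathbb P$, so $b'_j\in\mathcal B$. Write $\Delta$ for the difference of the values at $x$ and $x'$. Optimality gives
$$0\le\sum_j\langle g_j,b'_j-b_j\rangle=-\frac12\iint\chi\sum_j\Delta g_j\cdot\Delta b_j\;d\mathbb P\,d\mathbb P .$$
Since $\chi$ is arbitrary, $\sum_j\Delta g_j\cdot\Delta b_j\le0$ for almost every pair. Dropping the nonnegative term that contains $A$, we obtain
$$\tau\sum_j|\Delta b_j|^2\le\frac{\sqrt N}{2\tau}\,|x-x'|\,\Big(\sum_j|\Delta b_j|^2\Big)^{1/2}.$$
Thus $|\Delta b_j|\le\tau^{-5/2}|x-x'|$ for almost every pair. This is a closed condition, so the support of the law of $(X,b_j(X))$ is a Lipschitz graph. Kirszbraun's theorem extends the map to $\mathbb R^D$. ∎

*Proof of Theorem 1.*

**Part 1 (lower bound).** Let $X\sim\mathbb P$, draw $Y_1,\dots,Y_N$ independently from $\pi^*_X$, and put
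$$R=\frac1N\sum_jh(|X-Y_j|)-\frac\gamma{2N^2}\sum_{j,l}h(|Y_j-Y_l|).$$
Since $\mathbb Eh(|Y-Y'|)\le\sqrt2$, we have $\mathbb ER\le J^*+\gamma/N$.

In (A), fix a realization and choose a block index uniformly at random. Apply Lemma 2 for $(p,q)$ to the unscaled blocks of $X,Y_1,\dots,Y_N$ with this index. Its left side is exactly $R$. The laws on its right side are empirical measures of $n$ independent samples from $p$ or $q$, and their expected $W_2$ errors tend to zero. Hence $\liminf J^*\ge F^*-\gamma/N$ for every $N$.

In (B), condition on the discrete variable $S=(\lfloor N|X-Y_j|\rfloor)_{j\le N}$. A nonnegative integer variable with mean $m$ has entropy at most $\log(e(1+m))$. So the entropy of $S$ satisfies $H(S)\le CN\log(2N)$. Let $\|\cdot\|_S$ be the conditional $L^2$ norm. The definition of $S$ and the concavity of $\rho$ give, respectively,
$$\mathbb E[h(|X-Y_j|)\,|\,S]\ge h(\|X-Y_j\|_S)-\tfrac1N,\qquad \mathbb E[h(|Y_j-Y_l|)\,|\,S]\le h(\|Y_j-Y_l\|_S).$$
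Given $S=s$, the laws of $X$ and $Y_j$ are bounded by $\mathbb P/\Pr(S=s)$ and $\mathbb Q/\Pr(S=s)$. Apply Lemma 2 conditionally, use (R1), and average over $S$:
$$J^*\ge F^*-\frac{1+\gamma}N-3(2+\gamma)\,\varepsilon\,(1+H(S)).$$
Taking $N=\lceil\varepsilon^{-1/5}\rceil$ gives $J^*\ge F^*-C\varepsilon^{1/5}$.

**Part 2 (upper bound).** We construct a nearly optimal measure $\nu=\frac1N\sum_j\delta_{b_j}$ and a plan $\pi=\frac1N\sum_j\pi^j$. To sample $Y,Y'$ from $\pi_X$, first draw independent uniform labels $\iota,\iota'\le N$. We will ensure that, with $L^1$ errors at most some $\eta\to0$,
$$|X|^2\approx a-1,\qquad|Y|^2\approx1,\qquad X\cdot Y\approx\langle\mathrm{id},b_\iota\rangle,\qquad Y\cdot Y'\approx\langle b_\iota,b_{\iota'}\rangle.\tag{9}$$
The Hölder bound on $\rho$ then gives $|J(\pi)-F(\nu)|\le C\sqrt\eta$.

In (A), take the states from (8). Let $\pi^j$ be the scaled $n$-fold product of a plan with conditional mean $b_j$. The law of large numbers gives (9), provided $N\to\infty$ slowly enough.

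In (B), take the states from Lemma 3 with $\tau=\varepsilon^{1/5}$. They are $\varepsilon^{-1/2}$-Lipschitz. By (R3), choose $\pi^j$ with log-concave conditional laws and $\|b_{\pi^j}-b_j\|\le\varepsilon$. The Poincaré inequality gives $\operatorname{Var}|Y|^2\le4\varepsilon^2$ and $\operatorname{Var}|X|^2\le4L\varepsilon^2$. By (R2), under $\pi^j$,
$$\mathbb E\|\operatorname{Cov}(Y|X)\|_{\rm op}\le C\,\mathbb E\operatorname{Var}(|Y|^2\,|\,X)^{1/2}\le C\varepsilon .$$
Consequently, whenever $U$ is conditionally independent of $Y$ given $X$,
$$\mathbb E\,|U\cdot(Y-b_j(X))|\le C\sqrt\varepsilon\,\|U\|.$$
Given the labels $\iota=j$ and $\iota'=l$, we may therefore replace $X\cdot Y$ by $X\cdot b_j(X)$. Applying the bound twice, we may replace $Y\cdot Y'$ by $b_j(X)\cdot b_l(X)$. The errors are at most $C\sqrt\varepsilon$. By the Poincaré inequality for $\mathbb P$, both resulting functions of $X$ have standard deviation at most $C\varepsilon\cdot\varepsilon^{-1/2}$. So (9) holds with $\eta=C\sqrt\varepsilon$, and
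$$J^*\le J(\pi)\le F^*+C\varepsilon^{1/5}.$$
This proves claim 1.

**Part 3 (the plan).** Parts 1 and 2 show that $J(\pi)-J^*\to0$ and $F(\nu)-F^*\to0$. Define
$$\mathcal E(\mu,\mu')=-\iint h(|y-y'|)\,d(\mu-\mu')(y)\,d(\mu-\mu')(y').$$
It is nonnegative because Gaussian kernels are positive definite. Since $J$ is quadratic, $J(\pi)-J^*\ge\frac\gamma2\int\mathcal E(\pi_x,\pi_x^*)\,d\mathbb P$.

Let a hat denote radial projection to the unit sphere, with an arbitrary value at $0$. We have $\|Y-\hat Y\|^2\le\mathbb E\big||Y|^2-1\big|\to0$. Since $h$ is Lipschitz, $\int\mathcal E(\hat\pi_x,\hat\pi_x^*)\,d\mathbb P\to0$. On the sphere, $\mathcal E(\mu,\mu')=\sum_kc_k\|M_k(\mu)-M_k(\mu')\|^2$. Together with (7), this gives for every $k$
$$\int\|M_k(\hat\pi_x)-M_k(\hat\pi^*_x)\|^2\,d\mathbb P\to0,\qquad\|M_k(\nu)-M_k(\nu^*)\|\to0.\tag{10}$$
Since $\|b_\pi-M_1(\nu)\|\to0$, the case $k=1$ proves claim 2.

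For a vector $z$ and a law $\mu$ on the unit ball, consider
$$\iint\langle z,v\rangle^i\langle z,v'\rangle^j\langle v,v'\rangle^k\,d\mu\,d\mu .$$
This is the inner product of the contractions of $M_{i+k}(\mu)$ with $z^{\otimes i}$ and of $M_{j+k}(\mu)$ with $z^{\otimes j}$. For bounded $z$ it is Lipschitz in these tensors, uniformly in the dimension.

Let $\tilde X=X\mathbf 1_{\{|X|^2\le a\}}$, which equals $X$ with probability tending to one. By (10), the bounded triple $(\tilde X\cdot\hat Y,\tilde X\cdot\hat Y',\hat Y\cdot\hat Y')$ has asymptotically the same moments under $\pi^*$ and under $\pi$. By (9), these are asymptotically the moments of $(\langle\mathrm{id},b\rangle,\langle\mathrm{id},b'\rangle,\langle b,b'\rangle)$ under $\nu\otimes\nu$. By (10) again, we may replace $\nu$ by $\nu^*$.

Polynomial approximation extends this comparison to continuous test functions. Finally, $|X|^2$ and $|Y|^2$ concentrate, so these inner products determine the three distances up to $o(1)$ in probability. Passing to subsequences along which $a$ converges proves claim 3. ∎

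*Proof of Proposition 1.* Let $n\ge2$. For a unit vector $z\in\mathbb R^n$, put $v(z)=\sqrt{\frac n{n-1}}\,(zz^\top-I/n)$, a unit vector in $\mathbb R^{n\times n}$. Let $\mathbb P,\mathbb Q$ be the laws of
$$X=(0,v(Z))/\sqrt2,\qquad Y=(Z',v(Z'))/\sqrt2,$$
where $Z,Z'$ are uniform on the sphere. These are images of the uniform law under uniformly Lipschitz maps, so their Poincaré constants are $O(1/n)$. The coupling $Z'=\pm Z$ with a fair sign shows that $\mathrm{id}$ is a state. Hence $F^*\le F(\delta_{\rm id})=\frac1{\sqrt2}-\frac\gamma2$.

For any plan, $X$ determines $Z$ up to sign. Put $u=1-(Z\cdot Z')^2\in[0,1]$ and $s=\mathbb Eu$. Then $|X-Y|\ge\sqrt{1/2+u}\ge\frac1{\sqrt2}+\frac u2$. Moreover, $Y$ lies within $\sqrt{3u}$ of the nearer of the two points $(\pm Z,v(Z))/\sqrt2$, which are $\sqrt2$ apart. Two conditionally independent outputs select different points with probability at most $\frac12$. So $\mathbb E|Y-Y'|\le\frac1{\sqrt2}+2\sqrt{3s}$, and
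$$J\ge\frac1{\sqrt2}-\frac\gamma{2\sqrt2}+\frac s2-\gamma\sqrt{3s}\ \ge\ \frac1{\sqrt2}-\frac\gamma{2\sqrt2}-\frac32\gamma^2 .$$
For $\gamma\le1/20$ this exceeds the upper bound on $F^*$ by at least $\gamma/15$. ∎

### A.3 The Phase Transition

*Proof of Theorem 2.* On $\mathcal B$ we have $d\ge W_2(\mathbb P,\mathbb Q)>0$. The functions $d_\lambda,w_\lambda$ are continuous in $\lambda$. Adding the optimality inequalities for two values of $\lambda$ shows that $w_\lambda$ is nondecreasing. Put
$$\psi(\lambda)=d_\lambda^2-\lambda w_\lambda^2=\min_{b\in\mathcal B}\Big[d(b)^2-\frac\lambda2w(b,b)^2\Big]-\frac\lambda2w_\lambda^2 .$$
This function is nonincreasing, and strictly decreasing where $w_\lambda>0$.

Since $d(b)^2=\|\mathrm{id}-b\|^2+\frac12w(b,b)^2$, we have $\psi(\frac12)\ge0$. The projection inequality reads
$$G(b):=\langle\mathrm{id}-\lambda b_\lambda,\ b_\lambda-b\rangle\ge0\qquad(b\in\mathcal B).\tag{11}$$
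Since $\psi(\lambda)=a-2\lambda-2G(0)$, we have $\psi(a/2)\le0$. At any zero of $\psi$ we have $w_\lambda>0$. So the zero $\lambda_c$ is unique and lies in $[\frac12,\frac a2]$.

Now let $\lambda>0$ be any solution of (3), and put $\Delta=w(b,b_\lambda)-w_\lambda$. The definitions give
$$d(b)^2=d_\lambda^2+\lambda\big(w(b,b_\lambda)^2-w_\lambda^2\big)+2G(b).$$
Using (3), we obtain the two identities on which the theorem rests:
$$d(b)^2=(d_\lambda+\gamma\Delta)^2+(\lambda-\gamma^2)\Delta^2+2G(b),\qquad\psi(\lambda)=d_\lambda^2\Big(1-\frac{\gamma^2}\lambda\Big).\tag{12}$$
By Lemma 1, $\nu^*=\delta_{b_\lambda}$ if and only if $d(b)\ge d_\lambda+\gamma\Delta$ for all $b\in\mathcal B$.

**Part 1.** The continuous function $\Gamma(\lambda)=\lambda w_\lambda/d_\lambda$ tends to $0$ as $\lambda\to0$ and equals $\gamma_c$ at $\lambda_c$. Where $\Gamma>0$,
$$\Gamma(\lambda)^{-2}=\frac1\lambda+\frac{\psi(\lambda)}{\lambda^2w_\lambda^2},$$
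which is strictly decreasing for $\lambda\le\lambda_c$. So for $\gamma\le\gamma_c$, equation (3) has exactly one solution in $(0,\lambda_c]$. It satisfies $\psi(\lambda)\ge0$, hence $\lambda\ge\gamma^2$. Then (11) and (12) give $d(b)\ge d_\lambda+\gamma\Delta$.

**Part 2.** Suppose that $\gamma>\gamma_c$ and $\nu^*=\delta_{b^*}$. Then $b^*$ minimizes $d(b)-\gamma w(b,b^*)$. If $\|b^*\|=1$, moving to $(1-t)b^*$ changes this function by $-\gamma\sqrt{2t}+O(t)$, which is negative for small $t$. Hence $w(b^*,b^*)>0$, and the function is differentiable at $b^*$.

The first-order condition is the projection inequality for $\lambda=\gamma d(b^*)/w(b^*,b^*)$. Thus $b^*=b_\lambda$ and (3) holds. If $\lambda\ge\gamma^2$, then $\psi(\lambda)\ge0$ and $\gamma^2\le\lambda\le\lambda_c$, a contradiction. So $\lambda<\gamma^2$. By (12), it now suffices to find a state with $G(b)=0$ and $\Delta>0$.

Let $\xi=\mathrm{id}-\lambda b_\lambda$, and take a plan with conditional mean $b_\lambda$. By (11), it maximizes $\mathbb E[\xi(X)\cdot Y]$ over all plans. By gluing, $(\xi(X),Y)$ is an optimal quadratic coupling of its marginals. So $Y\in\partial\phi(\xi(X))$ almost surely, for some proper lower semicontinuous convex function $\phi$.

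Subdifferentials are closed and convex, so also $b_\lambda(X)\in\partial\phi(\xi(X))$. This says that $\xi(X)=\operatorname{prox}_{\lambda\phi}(X)$. The proximal map is the gradient of a finite convex function, and its fiber over $z$ is $z+\lambda\partial\phi(z)$.

Since $w_\lambda>0$, the conditional law of $Y$ is not a Dirac measure with positive probability. On this event, the fiber through $X$ has dimension at least one. By (R4) and the absolute continuity of $\mathbb P$, the law of $X$ given $\xi(X)$ is atomless on such fibers. Hence $b_\lambda=(\mathrm{id}-\xi)/\lambda$ is not a function of $\xi$.

Take $b=\mathbb E[b_\lambda\,|\,\xi]$. It is a state, $G(b)=0$, and $\langle b_\lambda,b_\lambda-b\rangle=\|b_\lambda-b\|^2>0$. So $\Delta>0$, and $\nu^*$ cannot be a Dirac measure.

Finally, suppose that $d$ is $\nu^*$-almost surely constant, and let $\bar b=\int b\,d\nu^*$. Since $d^2$ is affine, $d(\bar b)$ equals that constant. Jensen's inequality gives $\iint w\,d\nu^*d\nu^*\le w(\bar b,\bar b)$. Hence $F(\delta_{\bar b})\le F^*$, which we have just excluded.

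**Part 3.** States have mean zero. Therefore $b_{a/2}=b^\circ$, and for all $b\in\mathcal B$,
$$w(b,b^\circ)^2=2-\frac4a\langle\mathrm{id},b\rangle=\frac2a\,d(b)^2 .$$
Taking $b=b^\circ$ gives $\psi(a/2)=0$, so $\gamma_c=\sqrt{a/2}$. Since $w(b,0)=\sqrt2$, the measure $\nu$ in (4) has the constant potential $\Psi_\nu\equiv-\sqrt2(\gamma-\gamma_c)$. By Lemma 1 it is optimal. ∎

*Proof of Corollary 1.* Combine Theorems 1 and 2. The weak quadratic cost is a Lipschitz function of $b_\pi$, uniformly along the sequence because $\lambda\le a/2$. In (A), the blockwise map $b_\lambda$ is also optimal for the tensor powers, because (11) holds block by block. ∎

*Proof of Proposition 2.* Since $\lambda<\lambda_c$, we have $d_\lambda\kappa=\psi(\lambda)>0$. By the Brascamp–Lieb inequality, $\mathbb Q$ has Poincaré constant at most $\varepsilon^2$. The same holds for any law with a log-concave density with respect to $\mathbb Q$.

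**Part 1 (lower bound).** Put
$$\omega(x,y)=\big(|y-b_\lambda(x)|^2+w_\lambda^2/2\big)^{1/2},\qquad c(x,y)=|x-y|-\gamma\,\omega(x,y).$$
Add $N$ new orthonormal directions $e_i$, and let $\mu_x$ be uniform on the points $b_\lambda(x)+w_\lambda e_i/\sqrt2$. Letting $N\to\infty$ in $\mathcal E(\pi_x,\mu_x)\ge0$ gives $\mathbb E|Y-Y'|\le2\mathbb E\,\omega(X,Y)-w_\lambda$ for every plan. Hence
$$J^*\ge\kappa'+\frac\gamma2w_\lambda,\qquad\text{where }\kappa'=\min_{\pi\in\Pi(\mathbb P,\mathbb Q)}\int c\,d\pi .$$

Since $\gamma/\lambda=w_\lambda/d_\lambda\le\sqrt2$, the cost $c$ is $3$-Lipschitz in $x$ and $(1+\gamma)$-Lipschitz in $y$. By Kantorovich duality (Villani, 2008, Theorem 5.10), under a $c$-optimal plan we have $c(X,Y)=f(X)+g(Y)$, where $f,g$ have these Lipschitz constants. So $\operatorname{Var}c\le(4+\gamma)^2\varepsilon^2$.

Let $b$ be the conditional mean of this plan. Expanding the square gives $\|\omega\|=w(b,b_\lambda)$. By Theorem 2, Lemma 1 and the triangle inequality,
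$$\kappa\le d(b)-\gamma w(b,b_\lambda)=\|X-Y\|-\gamma\|\omega\|\le\|c_+\|\le\big((\kappa'_+)^2+\operatorname{Var}c\big)^{1/2}.$$
Since $\operatorname{Var}c<\kappa^2$, it follows that $\kappa'\ge\kappa-(4+\gamma)^2\varepsilon^2/\kappa$.

**Part 2 (upper bound).** By (R3), take plans whose conditional covariances are at most $\varepsilon^2I$ and whose conditional means converge to $b_\lambda$ in $L^4$. For these plans, $\mathbb E\operatorname{Var}(Y\cdot Y'|X)\le2\varepsilon^2$. The standard deviations of $|Y|^2$ and $|b_\lambda(X)|^2$ are at most $2\varepsilon$ and $2\varepsilon/\lambda$.

In the limit, $|Y-Y'|^2$ therefore has mean $w_\lambda^2$ and standard deviation at most $(7+4/\lambda)\varepsilon$. The inequality $\sqrt u\ge1+\frac12(u-1)-\frac12(u-1)^2$ for $u\geq0$ gives
$$\liminf\mathbb E|Y-Y'|\ge w_\lambda-\frac{(7+4/\lambda)^2\varepsilon^2}{2w_\lambda^3}.$$
Together with $\limsup\mathbb E|X-Y|\le d_\lambda$, this proves the claim. ∎

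### A.4 Fake Solutions

*Proof of Theorem 3.* By uniqueness, $\pi^*$ is invariant under simultaneous orthogonal transformations of $x$ and $y$. So we can write $Y=U\hat X+Ve$, where $V\ge0$ and, given $(X,U,V)$, the vector $e$ is uniform on the unit sphere of $X^\perp$. By the Gaussian example, the limiting cosine between $X$ and $Y$ takes at most two values, both in $[0,1)$. Hence there is $\eta\in(0,1)$ with $\liminf\mathbb EV\ge4\eta$.

Let $N=\lceil e^{\eta^2D}\rceil$. For unit vectors $z_1,\dots,z_N$, let $e_j(x)$ be the normalized projection of $z_j$ onto $x^\perp$. Define a stochastic map $T$ as follows. Given $x$, draw $(U,V)$ as under $\pi^*$, draw an independent uniform label $\iota\le N$, and output
$$Y^\dagger=U\hat x+Ve_\iota(x).$$

Choose the $z_j$ independently and uniformly on the sphere. Averaged over this choice, $(X,Y^\dagger)$ has law $\pi^*$, and two outputs with different labels have the law of $(Y,Y')$. The labels coincide with probability $1/N$. So the average of $\mathcal L(f,T)$ is at most $\frac12J^*+\gamma\sqrt2/(4N)$. Fix vectors $z_j$ for which this bound holds.

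The function $\varphi(y)=\max_jz_j\cdot y$ is $1$-Lipschitz. The Gaussian maximal inequality gives, for large $D$,
$$\int\varphi\,d\mathbb Q\le\sqrt{2\log N/D}\le2\eta .$$
On the other hand, $t=\hat X\cdot z_\iota$ satisfies $\mathbb Et^2=1/D$, and $\|U\|,\|V\|\le1$. Therefore, for large $D$,
$$\mathbb E\varphi(Y^\dagger)\ge\mathbb E[z_\iota\cdot Y^\dagger]=\mathbb E\big[Ut+V\sqrt{1-t^2}\big]\ge\mathbb EV-\frac2{\sqrt D}\ge3\eta .$$
Thus $W_1(T\sharp(\mathbb P\times\mathbb S),\mathbb Q)\ge\eta$, and the theorem holds with $c=\eta^2/2$. ∎
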